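\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}

\title{A Short Proof of the CVaR Approximation Guarantee\\
when Stock Returns Follow a Mixture Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the problem of approximating the Conditional
Value-at-Risk (CVaR) of a portfolio whose return is a mixture of $m$ random
variables. Kocuk and Cornu\'ejols showed that the sum of the component CVaRs,
taken at rescaled levels, overestimates this quantity by a factor of at most
$m$. We obtain both sides of their guarantee by integrating one elementary
chain of inequalities. The proof starts from the definition of CVaR and applies
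to all integrable distributions. We also show that a sign condition, which the
original proof uses but the original statement omits, cannot be dropped. Our
argument gives a bound that holds without this condition and implies the
original bound under it.
\end{abstract}

\section{Introduction}

Controlling large losses is a central concern in portfolio construction, and
such losses are commonly measured by the Conditional Value-at-Risk (CVaR).
Suppose that the market is in regime $i$ with probability $\rho_i$,
$i=1,\dots,m$, where $m\ge2$, and that a given portfolio has return $Z_i$ in
that regime. Its overall return $Z$ is then a mixture of the $Z_i$. For a level
$\alpha\in(0,\min_i\rho_i)$, let
\begin{equation}\label{eq:notation}
C:=\CVaR_\alpha(Z),\qquad C_i:=\CVaR_{\alpha/\rho_i}(Z_i),\qquad
V_i:=\VaR_{\alpha/\rho_i}(Z_i),
\end{equation}
where VaR stands for Value-at-Risk. When the stock returns are normal in each
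regime, every $C_i$ is an explicit, second-order cone representable function of
the portfolio, whereas $C$ has no closed form.

\citet{KC} therefore replace $C$ by $\sum_iC_i$ in their extension of the
Black-Litterman model. Their main theoretical result (Proposition~5 in their
paper) is the guarantee
\begin{equation}\label{eq:guarantee}
C\le\sum_{i=1}^mC_i\le\kappa C,\qquad\text{where}\quad
\kappa:=\frac{\sum_iC_i}{\max_iC_i}\le m.
\end{equation}
(We set $\kappa:=1$ if the denominator vanishes.) They prove it for two normal
components, and remark that it extends to $m$ components that need not be
normal. One hypothesis requires care. The proof of their Proposition~3, which
is the first inequality in \eqref{eq:guarantee}, uses that $V_i\ge0$ for all
$i$. This condition is missing from their statements, and we will see that
\eqref{eq:guarantee} can be false without it.

The original proof, which is the only one we are aware of, has three
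ingredients. The VaR of the mixture is first compared with each $V_i$ (their
Proposition~1). This comparison is used to move the limits in integrals of the
component densities, which bounds $C$ from above (their Proposition~3). The
lower bound on $C$ comes from a separate argument based on the minimization
formula of \citet{RU} (their Proposition~4).

Several other studies treat the CVaR of a mixture. For normal components, an
exact expression in terms of the VaR of the mixture appears in \citet{BP} and,
more recently, in \citet{HLZZ}. \citet{PU} and \citet{Ts} show that CVaR is
concave in the mixture weights. The latter paper also writes $C$ as a weighted
average of component CVaRs, at levels determined by the VaR of the mixture. Our
approach differs in that this VaR never has to be located.

The tools we use are classical. Formula \eqref{eq:tail} below is the familiar
representation of CVaR as a distortion risk measure \citep{Wang,Dhaene}. Sums
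of tail probabilities truncated at one appear in the work of \citet{LR} on the
maximum of dependent random variables, and our upper bound has the same form as
their inequality
$\mathrm{E}[\max_iY_i]\le c+\sum_i\mathrm{E}[(Y_i-c)_+]$, where
$(u)_+:=\max\{0,u\}$. What we add is the observation that, at the levels
$\alpha/\rho_i$, the only difference between $C$ and $\sum_iC_i$ is essentially
whether one truncates after summing or before.

The paper makes two contributions:
\begin{enumerate}
\item We prove both sides of \eqref{eq:guarantee} with a single integration,
for any number of integrable components. The argument needs neither densities
nor the minimization formula, and it treats distributions with atoms in the
same way as continuous ones.
\item We clarify the role of the sign condition. The same integration gives a
bound for all values of the $V_i$, as well as a necessary and sufficient
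condition for \eqref{eq:guarantee}.
\end{enumerate}

We proceed as follows. Section~\ref{sec:risk} recalls the two risk measures.
Section~\ref{sec:approx} proves the guarantee and then examines the sign
condition. Section~\ref{sec:conclusion} contains closing remarks.

\section{Risk Measures}\label{sec:risk}

In this section, $Y$ is an integrable random return with cumulative
distribution function (cdf) $F$, and $\beta\in(0,1)$. Both risk measures refer
to the left tail of $Y$.

\begin{dfn}\label{dfn:var}
The VaR of $Y$ at level $\beta$ is
$\VaR_\beta(Y):=-\min\{y:\ F(y)\ge\beta\}$.
\end{dfn}

\begin{dfn}\label{dfn:cvar}
The CVaR of $Y$ at level $\beta$ is $\CVaR_\beta(Y):=-\mathrm{E}[T]$, where $T$
is a random variable with cdf $\min\{1,F/\beta\}$.
\end{dfn}

\noindent Definition~\ref{dfn:cvar} is the standard one for general
distributions \citep{RU}, written for returns instead of losses. If $F$ is
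continuous and $q=-\VaR_\beta(Y)$, then $F(q)=\beta$ and
$\mathrm{P}(Y\le y\mid Y\le q)=\min\{1,F(y)/\beta\}$. In this case,
$\CVaR_\beta(Y)=-\mathrm{E}[Y\mid Y\le q]$, which is the definition in
\citet{KC}.

Let $v$ be any number with $F(-v)/\beta\ge1$. Then $W:=-T-v$ is almost surely
nonnegative, and the identity
$\mathrm{E}[W]=\int_0^\infty\mathrm{P}(W\ge s)\,ds$ reads
\begin{equation}\label{eq:tail}
\CVaR_\beta(Y)-v=\int_v^\infty\min\{1,F(-t)/\beta\}\,dt.
\end{equation}
This is the only fact about CVaR that the proof requires.

\section{Bounding CVaR under Mixture Distribution}\label{sec:approx}

From now on, $Z_1,\dots,Z_m$ are integrable random variables with cdfs
$F_1,\dots,F_m$, the weights $\rho_i$ are positive and sum to one, and $Z$ has
cdf $F=\sum_i\rho_iF_i$. We keep the notation \eqref{eq:notation}. The model of
\citet{KC} corresponds to $Z_i=r_i^Tx$, where $x$ is an arbitrary portfolio and
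$r_i\sim\mathrm{N}(\mu^i,\Sigma^i)$.

\subsection{Proving the Approximation Guarantee}

\begin{prop}\label{prop:main}
Let $\alpha\in(0,\min_i\rho_i)$ and $v:=\min_iV_i$. Then,
\begin{equation}\label{eq:main}
\max_iC_i\le C\le\sum_{i=1}^mC_i-(m-1)v.
\end{equation}
In particular, the guarantee \eqref{eq:guarantee} holds whenever $v\ge0$.
\end{prop}

\begin{proof}
Put $p_i(t):=\rho_iF_i(-t)/\alpha\ge0$, so that $\sum_ip_i(t)=F(-t)/\alpha$.
For every $k$, we have
\begin{equation}\label{eq:pointwise}
\min\{1,p_k\}\le\min\Big\{1,\sum_{i=1}^mp_i\Big\}\le\sum_{i=1}^m\min\{1,p_i\},
\end{equation}
where the second inequality holds because the last sum either contains a term
equal to $1$ or equals $\sum_ip_i$. Since $v\le V_i$, each $p_i(v)$ is at least
$1$, and hence so is their sum. Thus \eqref{eq:tail} applies to each $Z_i$ at
level $\alpha/\rho_i$ and to $Z$ at level $\alpha$. Integrating
\eqref{eq:pointwise} over $[v,\infty)$ gives
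\[
C_k-v\le C-v\le\sum_{i=1}^m(C_i-v),
\]
which is \eqref{eq:main}. If $v\ge0$, it follows that
\begin{equation}\label{eq:chain}
\max_iC_i\le C\le\sum_{i=1}^mC_i\le m\max_iC_i.
\end{equation}
This chain forces $\max_iC_i\ge0$ and $1\le\kappa\le m$, so that
$\sum_iC_i=\kappa\max_iC_i\le\kappa C$.
\end{proof}

\noindent We note that \eqref{eq:main} is strictly stronger than the original
upper bound when $v>0$. The proof of the guarantee is now complete, and the
rest of this section concerns only its hypothesis.

\subsection{Examining the Sign Condition}

We first show that neither the condition $v\ge0$ nor the factor $m$ is an
artifact of the proof. Let every component be $\mathrm{N}(\nu,\sigma^2)$, so
that $Z$ has the same distribution. Write
$z(\beta):=\phi(\Phi^{-1}(\beta))/\beta$, where $\phi$ and $\Phi$ denote the
standard normal density and cdf. Then,
\[
C=-\nu+\sigma z(\alpha),\qquad C_i=-\nu+\sigma z(\alpha/\rho_i),\qquad
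V_i=-\nu-\sigma\Phi^{-1}(\alpha/\rho_i),
\]
and all of these quantities tend to $-\nu$ as $\sigma\to0$.
\begin{itemize}
\item If $\nu>0$, then $\sum_iC_i-C\to-(m-1)\nu<0$, so \eqref{eq:guarantee}
fails for small $\sigma$. Since $\nu$ can be arbitrarily small, the condition
$v\ge0$ cannot be replaced by $v\ge-\varepsilon$ for any $\varepsilon>0$.
\item If $\nu<0$, then $v>0$ for small $\sigma$ and $\sum_iC_i/C\to m$. Hence,
the factor $m$ is best possible.
\end{itemize}
Assuming that all the CVaRs are positive is not enough either. For $m=2$,
$\rho_1=\rho_2=1/2$, $\alpha=0.01$, $\nu=2.3$ and $\sigma=1$, the values
$z(0.01)\approx2.665$ and $z(0.02)\approx2.421$ give $C\approx0.365$ and
$C_1+C_2\approx0.242$.

The guarantee may still hold for a particular mixture with $v<0$. By keeping
track of the slack in \eqref{eq:pointwise}, we cover every such case.

\begin{prop}\label{prop:exact}
Let $\alpha$, $v$ and $p_i$ be as in Proposition~\ref{prop:main} and its proof.
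Then,
\begin{equation}\label{eq:gap}
\sum_{i=1}^mC_i-C=(m-1)v+
\int_v^\infty\Big(\sum_{i=1}^m\min\{1,p_i(t)\}-1\Big)_+dt,
\end{equation}
and \eqref{eq:guarantee} holds if and only if the right-hand side is
nonnegative.
\end{prop}

\begin{proof}
The slack in the second inequality of \eqref{eq:pointwise} is zero when
$\sum_ip_i\le1$, and is $\sum_i\min\{1,p_i\}-1\ge0$ otherwise. In both cases,
it equals the integrand in \eqref{eq:gap}. By \eqref{eq:tail}, its integral is
$\sum_i(C_i-v)-(C-v)$, which proves the identity. If the right-hand side of
\eqref{eq:gap} is negative, the first inequality of \eqref{eq:guarantee} fails.
Otherwise, $C\le\sum_iC_i$. Together with the lower bound in \eqref{eq:main},
this gives \eqref{eq:chain}, and \eqref{eq:guarantee} follows as before.
\end{proof}

Finally, we point out that the sign condition is mild in the intended
application. For normal components, $V_i\ge0$ is equivalent to
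\[
(\mu^i)^Tx\le-\Phi^{-1}(\alpha/\rho_i)\sqrt{x^T\Sigma^ix}.
\]
\citet{KC} take $\alpha=0.01$ and estimate $(\rho_1,\rho_2)=(0.19,0.81)$. The
condition then asks that the mean monthly return of the portfolio be at most
about $1.62$ standard deviations in the first regime and $2.25$ in the second.
For the individual sectors in their Table~1, these ratios are below $0.2$ and
$0.5$, respectively.

\section{Conclusion}\label{sec:conclusion}

In this paper, we derived the approximation guarantee of Kocuk and Cornu\'ejols
from the fact that $u\mapsto\min\{1,u\}$ is nondecreasing and subadditive on
$[0,\infty)$. Monotonicity gives the lower bound on the CVaR of a mixture, and
subadditivity gives the upper bound. The argument covers all finite mixtures of
integrable returns, and it identifies the term $(m-1)\min_iV_i$ that makes the
upper bound valid without any sign condition.

\end{document}
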